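# When Can a Constrained Contextual Bandit Match a Clairvoyant? A Characterization by Cost Directions

Claude

*Autonomous unpublished manuscript*

## Abstract

We study realizable contextual bandits with $K$ actions, $m$ long-term constraints and arbitrary contexts, using online regression oracles with cumulative error $U$. Regret is measured against the best feasible schedule in hindsight, and violation is the largest cost on any time interval. Let $\mathrm{Reg}^\star(D)$ be the least regret of a feasible schedule that has violation at most $D$ and is chosen with full knowledge of the model and the future.

For one constraint and a given tolerance $V$, our algorithm has, with high probability, regret at most $(1+\frac{D+1}{V})\mathrm{Reg}^\star(D)+\widetilde O(\sqrt{KTU})$ and violation $\widetilde O(V+\sqrt{KTU})$. This holds without Slater's condition, for every $D\le V-1$ at which such a schedule exists.

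For any fixed number of constraints and a known Slater margin, we determine exactly when a guarantee of this kind is possible with polylogarithmic overhead. It is possible if and only if the directions along which the actions' cost vectors differ have polylogarithmic packing numbers. If all directions are allowed, two constraints already force regret plus violation $\Omega(\sqrt{TD})$ on sequences with $\mathrm{Reg}^\star(D)=0$.

## 1 Introduction

A constrained contextual bandit chooses an action for each arriving request and must keep its cumulative costs within limits. Regression oracles let it learn rewards and costs from general function classes. Without constraints, this approach works for arbitrary contexts (Foster & Rakhlin, 2020). With constraints, most guarantees need i.i.d. contexts, although real traffic is periodic, correlated and bursty.

Slivkins et al. (2024) and Guo & Liu (2024) obtain $T^{3/4}$ rates for i.i.d. contexts without Slater's condition. The QUID algorithm (Anonymous, 2026), our starting point, improves the balanced rate to $T^{2/3}$ and leaves the optimal rate open. Guo et al. (2025) and Ben Yahmed (2026) reach $\sqrt T$ using pointwise confidence bounds. For arbitrary contexts, sublinear regret and violation against the hindsight optimum are impossible (Mannor et al., 2009; Immorlica et al., 2022). Recent work therefore restricts the benchmark, either to policies feasible at every context (Sarkar & Sinha, 2026) or to finitely many evenly spending experts (Braverman et al., 2026).

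**Table 1:** Guarantees for one constraint, omitting $K$ and logarithms. QUID has a parameter $\theta\in[1/2,1]$.

| Method | Contexts | Feedback | Benchmark | Regret | Violation |
|---|---|---|---|---|---|
| QUID | i.i.d. | cumulative oracle | best stationary policy | $T^\theta U^{1-\theta}$ | $T^{1-\theta/2}U^{\theta/2}$ |
| Guo et al. | i.i.d., known law | confidence bounds | best stationary policy | $\sqrt{TU}$ | $\sqrt{TU}$ |
| Sarkar & Sinha | arbitrary | cumulative oracle | feasible at every context | $\sqrt{TU}$ | $\sqrt{TU}$ |
| Braverman et al. | arbitrary | full information | $D$-pacing experts | $D+\sqrt T$ | hard budget |
| Theorem 4.1 | arbitrary | cumulative oracle | hindsight optimum | $(1+\frac{D+1}V)\mathrm{Reg}^\star(D)+\sqrt{TU}$ | $V+\sqrt{TU}$ |

We keep the hindsight optimum as the benchmark. Each context sequence has its own tradeoff curve $D\mapsto\mathrm{Reg}^\star(D)$, and we ask when an online learner can approach that curve. The answer depends on the *cost directions*, the directions along which the cost vectors of two actions can differ. Our contributions are as follows.

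- **Algorithm Design:** The Anchored QUeue Algorithm (AQUA) slows the usual queue price near a learned *anchor*, separately along each cost direction. Its loss against a clairvoyant then becomes a small fraction of the clairvoyant's own regret.
- **Theoretical Guarantees:** For finitely many cost directions, AQUA approaches the curve without Slater's condition. Its violation overhead is polynomial in $m$, $\log T$, the number of directions and their condition number. For fixed $m$ and a known Slater margin, only a packing number of the directions matters.
- **Characterization:** A lower bound linear in the packing number shows that, for fixed $m$ and a known margin, polylogarithmic overhead is possible exactly when packing numbers are polylogarithmic.

In the i.i.d. single-constraint model of QUID, our analysis also gives $\widetilde O(\sqrt{KTU})$ regret and violation under general feasibility.

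## 2 Model and Preliminaries

There are $T\ge3$ rounds, a set $\mathcal A$ of $K$ actions, and $m$ constraints. In round $t$, an adversary chooses a context $x_t$ as a function of the past, including the learner's past distributions. The learner chooses $\pi_t\in\Delta(\mathcal A)$, draws $a_t\sim\pi_t$, and observes a reward in $[0,1]$ and a cost in $[-1,1]^m$. Unmarked norms are Euclidean, and functions of actions extend linearly to distributions.

**Assumption 2.1.** Given the past, $x_t$ and $a_t$, the mean reward and cost are $f(x_t,a_t)$ and $g(x_t,a_t)$ for fixed functions $f,g$.

For a *schedule* $\mu\in\Delta(\mathcal A)^T$, define

$$\mathrm{Rew}(\mu)=\sum_t f(x_t,\mu_t),\qquad \mathrm{Peak}(\mu)=\max_{i}\ \max_{\text{intervals }I}\ \sum_{t\in I}g_i(x_t,\mu_t),$$

where the empty interval is allowed. Thus Peak is the largest value of the standard virtual queue, and it bounds the final violation.

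A schedule is *feasible* if $\sum_tg(x_t,\mu_t)\le0$. Let OPT be the largest feasible reward, and set

$$\mathrm{Reg}(\mu)=\mathrm{OPT}-\mathrm{Rew}(\mu),\qquad \mathrm{Reg}^\star(D)=\min\{\mathrm{Reg}(\mu):\mu\text{ feasible},\ \mathrm{Peak}(\mu)\le D\},$$

with $\min\emptyset=\infty$. The sequence has *margin* $\epsilon\in(0,1]$ if some schedule has total cost at most $-\epsilon T$ in every coordinate. We evaluate the learner through its schedule $\pi=(\pi_t)$. Realized rewards and costs differ by $O(\sqrt{T\log(mT)})$ on all intervals with high probability, by Azuma's inequality.

**Online regression oracles.** The oracles provide predictors $\widehat f_t$ and $\widehat g_t$ with values in $[0,1]$ and $[-1,1]^m$. Let $\mathrm{err}_t(a)$ be the norm of $(\widehat f_t-f,\widehat g_t-g)(x_t,a)$.

**Assumption 2.2.** For a known $U\ge1$, we have $\sum_t\mathrm{err}_t(a_t)^2\le U$ with probability at least $1-T^{-2}$.

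Throughout, $\bar U=2U+20m\ln T$, $\gamma=\sqrt{KT/\bar U}$ and $E=2\sqrt{KT\bar U}$.

**Assumption 2.3.** The learner knows a set $\mathcal C$ of unit vectors, containing the coordinate vectors $\mathbf e_1,\dots,\mathbf e_m$, such that every difference $g(x,a)-g(x,a')$ is a multiple of an element of $\mathcal C$.

This always holds when $\mathcal C$ is the whole sphere. For $m=1$ it always holds with $\mathcal C=\{1\}$.

Let $N(\delta)$ be the largest number of elements of $\mathcal C$ with pairwise distances $\|d\pm d'\|\ge\delta$. For finite $\mathcal C$, its *condition number* $\kappa$ is the least number such that $\|y\|\le\kappa\|\sum_dy_dd\|$ whenever $y$ is supported on linearly independent elements.

**Definition 2.4.** A finite set $\mathcal S$ of unit vectors is *$\chi$-stable*, for $\chi\ge1$, if for all $v,w\in\mathbb R^m$ and $\sigma>0$,

$$\max_{d\in\mathcal S}|y_d|\le\chi\Big\|\sum_{d\in\mathcal S}y_d\,d\Big\|,\qquad\text{where } y_d=\frac{d\cdot v}{\sqrt{(d\cdot w)^2+\sigma^2}}.$$

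## 3 Algorithm Design

AQUA takes a tolerance $V\ge1$, a number $\omega\ge4$, an initial price scale $\Lambda_0>0$, and a $\chi$-stable set $\mathcal S$. The set contains the coordinate vectors, and every element of $\mathcal C$ lies within $1/T$ of $\pm d$ for some $d\in\mathcal S$. Define

$$k_0=\lfloor2m(m+1)\ln(4T)\rfloor+1,\qquad n=16k_0\log_2(8T),\qquad h=6400\sqrt m\,n\chi\omega V,$$

$$W=h|\mathcal S|\operatorname{asinh}(2\omega T),\qquad H=200\big(nW+\omega(E+m)\big).$$

We turn the constraints into equalities with a fictitious *slack* $s\in[0,1]^m$. At a price $p\in\mathbb R^m$, a pair $(\mu,s)$ has value $f(x_t,\mu)-p\cdot(g(x_t,\mu)+s)$. Its *gap* is the largest value of any pair minus its own value. Write $b_t(p)$ for the gap of the learner's pair $(\pi_t,s_t)$, and $\widehat b_t(p)$ for the same gap computed from the predictions. Both are convex, nonnegative and $3\sqrt m$-Lipschitz, and both are at most $1$ at $p=0$.

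**Algorithm 1: AQUA**

Start a phase with scale $\Lambda=\Lambda_0$. Every phase begins with queue $Q=0$ and anchor $c=0$, and uses $\Gamma=\omega\Lambda$ and $\sigma=\Lambda/T$. In round $t$:

1. **Price.** Set $\lambda_t=\lambda_{c_t}(Q_t)$, where $\lambda_c(q)$ is the unique solution of
$$q=\frac H\Lambda\lambda+h\sum_{d\in\mathcal S}d\,\operatorname{asinh}\frac{d\cdot(\lambda-c)}{\sigma}.\tag{1}$$
2. **Exploration.** Let $\Delta_t(a)$ be the amount by which $(\widehat f_t-\lambda_t\cdot\widehat g_t)(x_t,a)$ falls below its maximum over actions. Play
$$\pi_t(a)=\frac1{\xi_t+\gamma\Delta_t(a)/(1+\Gamma)},$$
where $\xi_t\in[1,K]$ normalizes, and update the oracles. Set $s_{t,i}=\mathbf 1\{\lambda_{t,i}<0\}$.
3. **Anchor.** Pass the convex loss $\beta_t(c)=\widehat b_t((\lambda_t+c)/2)$ to the anchor rule below.
4. **Queue.** Set $Q_t'=Q_t+\widehat g_t(x_t,\pi_t)+s_t$. If $\|Q_t'\|<H$, set $Q_{t+1}=Q_t'$. Otherwise start a new phase with scale $2\Lambda$.

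The components have the following roles.

- **Anchored Prices.** The first term of (1) gives the usual linear queue price. The second ensures that a short burst changes each $d\cdot(\lambda-c)$ by a small *relative* amount.
- **Midpoint Losses.** A predicted gap at the anchor may come from a poorly explored action. At the midpoint, that action's deficit $\Delta_t(a)$ pays for its prediction error.
- **Anchor Rule.** Each phase starts with a budget $B=B_0:=1+3\sqrt m\,\Gamma$ and an ellipsoid equal to the ball of radius $\Gamma$. The anchor is the ellipsoid's center. It stays fixed until the loss accumulated during this *stay* exceeds $B$. We then make a central ellipsoid cut using a subgradient of that accumulated loss, or any central cut if the subgradient is zero. A center outside the ball is cut off immediately by a central cut that keeps the ball. After $k_0$ cuts of either kind, we double $B$ and return to the ball.

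If $f$ and $g$ are known, we take $E=0$ and let $\pi_t$ be greedy. The upper bounds below then hold deterministically.

## 4 Theoretical Analysis

### 4.1 Main Guarantees

Assumptions 2.1–2.3 are in force throughout.

**Theorem 4.1 (general feasibility).** *Let $\mathcal C$ be finite and $V\ge1$. With suitable inputs, AQUA satisfies the following with probability at least $1-2T^{-2}$. For every $D\in[0,V-1]$ with $\mathrm{Reg}^\star(D)<\infty$,*

$$\mathrm{Reg}(\pi)\le\Big(1+\frac{D+1}V\Big)\mathrm{Reg}^\star(D)+O(E+\log T),\qquad \mathrm{Peak}(\pi)\le A\,(V+E),$$

*where $A$ is polynomial in $m$, $|\mathcal C|$, $\kappa$ and $\log T$. For $m=1$, $\mathrm{Peak}(\pi)=O(V\log^6T+E\log T)$.*

For example, a feasible sequence with a period $P$ dividing $T$ has $\mathrm{Reg}^\star(P)=0$, because an optimal schedule can be averaged over periods. With one constraint, taking $V=P+1$ gives regret $\widetilde O(\sqrt{KTU})$ and violation $\widetilde O(P+\sqrt{KTU})$.

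Request quotas on $m$ servers have directions $\mathbf e_i$ and $(\mathbf e_i-\mathbf e_j)/\sqrt2$. Independent subsets correspond to forests, which gives $\kappa\le\sqrt2\,m$. The overhead is then polynomial in $m$ and $\log T$.

**Theorem 4.2 (arbitrary directions).** *Let $\mathcal C$ be arbitrary, and let $V\ge1$ and $\epsilon$ be given. With suitable inputs, AQUA satisfies the following with probability at least $1-2T^{-2}$. If the sequence has margin $\epsilon$, then for every $D\in[0,V-1]$ with $\mathrm{Reg}^\star(D)<\infty$,*

$$\mathrm{Reg}(\pi)\le\Big(1+\frac{D+1}V\Big)\mathrm{Reg}^\star(D)+\frac{A\,(V+E)}\epsilon,\qquad \mathrm{Peak}(\pi)\le A\,(V+E).$$

*Here $A=(2N(1/T)\ln T)^{c_m}$, and $c_m$ depends only on $m$.*

**Theorem 4.3 (lower bounds).** *Let $D\ge2$ be an even integer and $K=2$. The following hold for every learner, even one that knows $f$ and $g$.*

*(a) Let $m\ge2$, $\delta\in(0,1]$ and $T\ge4m^2N(\delta)^3D/\delta$. An adversary using only directions in $\mathcal C$ can produce a sequence with margin $1/(4m)$ and $\mathrm{Reg}^\star(D)=0$ on which*

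$$\mathrm{Reg}(\pi)+\mathrm{Peak}(\pi)\ge\frac{N(\delta)\,D}{16m^2}.$$

*If $\mathcal C$ is the whole sphere, it can force $\Omega(\sqrt{TD}/m^{3/2})$ on such a sequence for every $T\ge4mD$.*

*(b) Let $m=1$, let $D$ divide $T$, and let $Q\ge D$. An adversary can produce a sequence with $\mathrm{Reg}^\star(D)\le T$ on which either $\mathrm{Peak}(\pi)>Q$ or*

$$\mathrm{Reg}(\pi)\ge\mathrm{Reg}^\star(D)+\frac{TD}{48Q}-\frac Q2.$$

Part (b) shows that a learner with violation $Q\ll\sqrt{TD}$ must lose a factor $1+\Omega(D/Q)$. Part (a) gives our characterization.

Fix $m$. Call $\mathcal C$ *trackable* if there is an exponent $k$ with the following property. For all $T,K,U,V,\epsilon$, some learner guarantees, with probability at least $1/2$, that

$$\mathrm{Reg}(\pi)\le2\,\mathrm{Reg}^\star(V-1)+\frac{(V+E)\ln^kT}{\epsilon},\qquad\mathrm{Peak}(\pi)\le(V+E)\ln^kT$$

whenever the sequence has margin $\epsilon$ and $\mathrm{Reg}^\star(V-1)<\infty$.

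**Corollary 4.4 (characterization).** *The set $\mathcal C$ is trackable if and only if $N(\delta)$ is bounded by a polynomial in $\log(1/\delta)$.*

*Proof.* Sufficiency is Theorem 4.2. For necessity, we may assume $m\ge2$. Let $D$ be the least even integer above $4m^2N(\delta)^3/\delta$. Take $T=D^2$, $V=D+1$, $\epsilon=1/(4m)$, $K=2$, and exact predictions with $U=1$. Theorem 4.3(a) gives $N(\delta)=O_m(\ln^{k+1}T)$. Since $N(\delta)\le(3/\delta)^m$, we have $\ln T=O_m(\ln(2/\delta))$. ∎

For example, the directions $\mathbf e_i-r\mathbf e_j$ arise when a request places different loads on different servers. This set is not trackable if $r$ ranges over an interval. It is trackable if $r$ ranges over the integer powers of two, although it is then still infinite.

**Corollary 4.5 (i.i.d. contexts).** *Let $\mathcal C$ be finite and let the contexts be i.i.d. from an unknown law. Let $\pi^\star$ be optimal among stationary policies with nonpositive expected cost. AQUA has expected regret $O(E+\log T)$ against $\pi^\star$ and expected violation $O(AE)$, with $A$ as in Theorem 4.1.*

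For $m=1$ both bounds are $\widetilde O(\sqrt{KTU})$. This rules out the lower bound asked about in Remark 4.2 of Anonymous (2026).

### 4.2 Regret Analysis

A *$D$-balanced plan* is a sequence of pairs $(\mu_t,s_t^\star)$ whose partial sums $Q_t^\star=\sum_{r\le t}(g(x_r,\mu_r)+s_r^\star)$ lie in $[-D,D]^m$. Write $b_t^\star(p)$ for its gaps. A price $p$ is a *$\Lambda$-surrogate* of a price $\lambda^\star$ if $\|p\|\le\omega\Lambda$ and

$$b_t^\star(p)\le b_t^\star(\nu)+b_t^\star(\lambda^\star)\qquad\text{for all }t\text{ and all }\|\nu\|\le4\Lambda.$$

A price of norm at most $\omega\Lambda$ is its own surrogate.

Let $z_t=\sum_a\pi_t(a)\,\mathrm{err}_t(a)^2$ and $e_t=K/\gamma+\gamma z_t$, with $e_t=0$ for a known model. Note that $\sqrt{z_t}\le e_t/2$. The event $\sum_te_t\le E$ has probability at least $1-2T^{-2}$ (Appendix B.1). On this event the analysis is deterministic, so the plan may be chosen in hindsight.

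**Proposition 4.6.** *Suppose $\sum_te_t\le E$ and $\Lambda_0H\ge1$. Take a $D$-balanced plan with $D\le V-1$, and a price $\lambda^\star$ that has a $\Lambda$-surrogate for every $\Lambda\ge\Lambda_0$. Then $\mathrm{Peak}(\pi)=O(H\log T)$ and*

$$\mathrm{Rew}(\mu)-\mathrm{Rew}(\pi)\le\frac{D+1}V\sum_tb_t^\star(\lambda^\star)+O(E+\log T+\Lambda_0H).$$

The proof evaluates the Lyapunov function at the *difference* of the two queues. Set

$$Y_t=Q_t-Q_{t-1}^\star,\qquad Y_t'=Q_t'-Q_t^\star,\qquad\theta=\frac{8\chi\sqrt m\,(D+1)}h,\qquad\alpha=4n\theta=\frac{D+1}{200\,\omega V}.$$

Define a comparison price, used only in the analysis:

$$\nu_t=\theta c_t+(1-\theta)\int_0^1\lambda_{c_t}\big(Y_t+\tau(Y_t'-Y_t)\big)\,d\tau.$$

Within a round, $\Lambda$ and $\Gamma$ refer to the current phase, and $\eta_t=(1+\Gamma)e_t$. Number the nonempty phases $0,\dots,J$, so that $\Lambda_J=2^J\Lambda_0$ and $\Gamma_J=\omega\Lambda_J$. Appendix B proves the following four lemmas.

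**Lemma 4.7.** *If $\|p\|\le\Gamma$ and $\bar p=(\lambda_t+p)/2$, then*

$$b_t(\lambda_t)\le2\eta_t,\qquad b_t(\bar p)\le\tfrac12\widehat b_t(p)+2\eta_t,\qquad\widehat b_t(\bar p)\le\tfrac12b_t(p)+2\eta_t.$$

**Lemma 4.8.** *Each phase has at most $n$ stays. For every $\|p\|\le\Gamma$, the sums over that phase satisfy $\sum\beta_t(c_t)\le n\big(\sum\beta_t(p)+B_0\big)$.*

**Lemma 4.9.** *In every round, $\|\nu_t\|\le4\Lambda$ and $b_t(\nu_t)\le4\theta\beta_t(c_t)+3\eta_t+7m\Gamma/T$.*

**Lemma 4.10.** $\sum_t\nu_t\cdot(Y_t'-Y_t)\ge\Lambda_JH/4-\Lambda_0H$.

*Proof of Proposition 4.6.* Both claims are trivial if $E>T$, so assume $E\le T$. By the definition of the gaps, every $\|p\|\le\Gamma$ satisfies

$$\Big|\,b_t(p)-b_t^\star(p)-\big(f(x_t,\mu_t)-f(x_t,\pi_t)\big)-p\cdot(Y_t'-Y_t)\Big|\le\Gamma\sqrt{z_t}\le\eta_t.\tag{2}$$

Let $X=\mathrm{Rew}(\mu)-\mathrm{Rew}(\pi)+\sum_tb_t^\star(\nu_t)$ and $I=\sum_tb_t^\star(\lambda^\star)$. Summing (2) at $p=\nu_t$ and applying Lemmas 4.9 and 4.10 gives

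$$X+\frac{\Lambda_JH}4\le4\theta\sum_t\beta_t(c_t)+4(1+\Gamma_J)E+7m\Gamma_J+\Lambda_0H.\tag{3}$$

In each phase, let $p$ be a surrogate of $\lambda^\star$ at that phase's scale. Lemma 4.7 and (2) give

$$\beta_t(p)\le f(x_t,\mu_t)-f(x_t,\pi_t)+b_t^\star(\nu_t)+b_t^\star(\lambda^\star)+p\cdot(Y_t'-Y_t)+3\eta_t.$$

All $Y_t$ and $Y_t'$ have norm at most $H+\sqrt m(D+2)\le2H$. The inner products therefore telescope to at most $4\Gamma H$ in each phase. The values of $\Gamma$ over all phases sum to at most $2\Gamma_J$, so Lemma 4.8 yields

$$\sum_t\beta_t(c_t)\le n\Big(X+I+3(1+\Gamma_J)E+8\Gamma_JH+J+1+6\sqrt m\,\Gamma_J\Big).$$

Substitute this into (3). The resulting coefficient of $\Lambda_J$ on the right is at most

$$\omega(5E+13m)+8\alpha\omega H\le\frac{13H}{200}+\frac H{25}\le\frac H8.$$

Hence

$$(1-\alpha)X+\frac{\Lambda_JH}8\le\alpha I+5E+J+1+\Lambda_0H.\tag{4}$$

First apply (4) with $\lambda^\star=0$, which is its own surrogate. Then $I\le T$, $X\ge-T$ and $J+1\le T$. Since $\Lambda_0H\ge1$, we get $2^J=O(T)$, so $J=O(\log T)$.

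Applying (4) with the given $\lambda^\star$ now proves the reward bound, because $X\ge\mathrm{Rew}(\mu)-\mathrm{Rew}(\pi)$.

For the violation, slacks are nonnegative, so the predicted cost on any interval is at most $4H$ per phase. Prediction errors add at most $\sum_t\sqrt{z_t}\le E$. ∎

### 4.3 Guarantees under General Feasibility

Without a margin, the hindsight multiplier may be arbitrarily large. The next lemma replaces it by a price at the learner's current scale.

**Lemma 4.11.** *A finite $\mathcal C$ is $\kappa$-stable. With $\omega=4\kappa\sqrt m$, every price has a $\Lambda$-surrogate for every $\Lambda>0$.*

*Proof of Theorem 4.1.* Use $\mathcal S=\mathcal C$, $\chi=\kappa$, $\omega=4\kappa\sqrt m$ and $\Lambda_0=1/H$. Let $\mu$ attain $\mathrm{Reg}^\star(D)$, and let $G_t$ be its cumulative cost, with $G_0=0$. In each coordinate, take the cumulative slack to be

$$\min\Big\{\max_{0\le r\le t}(-G_r),\ -G_T\Big\}.$$

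This starts at zero and has increments in $[0,1]$. It gives

$$Q_t^\star=\min\Big\{\max_{0\le r\le t}(G_t-G_r),\ G_t-G_T\Big\}\in[-D,D],\qquad Q_T^\star=0.$$

The hindsight problem is a feasible finite linear program, so it has an optimal multiplier $\lambda^\star\ge0$. By duality,

$$\sum_tb_t^\star(\lambda^\star)=\mathrm{OPT}-\mathrm{Rew}(\mu)+\lambda^\star\cdot Q_T^\star=\mathrm{Reg}^\star(D).$$

Proposition 4.6 gives both bounds. For $m=1$ we have $n=O(\log^2T)$ and $H=O(V\log^5T+E)$. ∎

### 4.4 Guarantees under Slater's Condition

Two nearly parallel directions make $\kappa$ arbitrarily large. We remove this dependence by adding auxiliary directions to the price equation (1).

**Lemma 4.12.** *Every set of $N$ unit vectors in $\mathbb R^m$ is contained in a $\chi$-stable set $\mathcal S$ with $|\mathcal S|,\chi\le(2N)^{c_m'}$, where $c_m'$ depends only on $m$.*

*Proof of Theorem 4.2.* Take a maximal $1/T$-separated subset of $\mathcal C$ containing the coordinate vectors, and enlarge it by Lemma 4.12. Use $\omega=4$ and $\Lambda_0=1/\epsilon$.

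Choose the plan and $\lambda^\star$ as in Section 4.3. The margin gives $T\ge\mathrm{OPT}\ge\epsilon T\|\lambda^\star\|_1$, so $\lambda^\star$ is its own surrogate at every scale $\Lambda\ge\Lambda_0$. Proposition 4.6 applies, with $H\le(2N(1/T)\ln T)^{O_m(1)}(V+E)$. ∎

## 5 Conclusion

For a fixed number of constraints and a known margin, the packing numbers of the cost directions decide whether a learner can approach the clairvoyant tradeoff on every sequence with polylogarithmic overhead. A single constraint always allows it, even without a margin.

The exponent $c_m$ in our construction grows faster than exponentially in $m$, while our lower bound is linear in the packing number. Closing this gap and choosing $V$ adaptively remain open.

## A Related Work

### A.1 Constraints on Arbitrary Sequences

Comparing with a clairvoyant that has a smaller buffer is resource augmentation (Sleator & Tarjan, 1985). Neely (2010) and Liang & Modiano (2017) prove worst-case utility–backlog tradeoffs against lookahead and bounded-backlog schedules. Our excess loss instead scales with the clairvoyant's own regret.

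Andrews & Zhang (2005) show that finite and infinite rate sets behave differently for the stability of wireless scheduling. This is the closest precursor of Corollary 4.4. Our lower bound uses a vector balancing game of the kind studied by Bárány (1979).

Braverman et al. (2026) obtain additive dependence on $D$ against finitely many experts, including with multiple resources. They enforce hard budgets and assume no realizability. Sarkar & Sinha (2026) control the sum of positive costs for their benchmark. Our theorems do not imply those two guarantees.

### A.2 Techniques

Inverse-gap weighting is due to Abe & Long (1999) and Foster & Rakhlin (2020). Its normalization by the dual scale follows Anonymous (2026) and Sarkar & Sinha (2026). Geometrically growing penalties appear in Chzhen et al. (2023) and Sinha & Vaze (2024).

Exponential queue control around a target is due to Neely (2007), and Huang et al. (2014) recenter queues at a learned multiplier. The asinh map comes from Ghai et al. (2020). Lemma 4.11 adapts the bounds of Stewart (1989) and Todd (1990) and the proximity argument of Cook et al. (1986).

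## B Regret Analysis

### B.1 Auxiliary Facts

**Prediction error.** We use the argument of Lemma C.2 in Anonymous (2026). Squared errors are at most $5m$, and $e^{-y}\le1-y/2$ on $[0,1]$. Hence

$$\exp\Big(\frac1{5m}\sum_{r\le t}\big(z_r/2-\mathrm{err}_r(a_r)^2\big)\Big)$$

is a supermartingale. By Markov's inequality and Assumption 2.2, $\sum_tz_t\le\bar U$ with probability at least $1-2T^{-2}$. In that case $\sum_te_t\le E$.

**The price map.** Let $\psi_c$ be the convex function that vanishes at $0$ and whose gradient is the second term of (1). Define

$$\Phi_c(q)=\max_\lambda\Big\{q\cdot\lambda-\frac H{2\Lambda}\|\lambda\|^2-\psi_c(\lambda)\Big\}.$$

The objective is smooth and strongly concave, so $\lambda_c=\nabla\Phi_c$ is well defined and continuously differentiable.

Let $\|c\|\le\Gamma$. On the ball of radius $3\Lambda$ we have $\|\nabla\psi_c\|\le W\le H$, and so $|\psi_c|\le3\Lambda W$ there. Strong concavity gives $\|\lambda_c(q)\|\le(\Lambda/H)(\|q\|+W)$. For $\|q\|\le2H$, the maximizers with and without $\psi_c$ thus both lie in that ball, and

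$$\|\lambda_c(q)\|\le3\Lambda,\qquad\Big|\Phi_c(q)-\frac{\Lambda\|q\|^2}{2H}\Big|\le3\Lambda W.\tag{5}$$

**Lemma B.1 (directional convexity).** *Let $b$ be the gap function of any pair $(\mu,s)$, and let $\tau\le1$. Suppose $p,p_0,p_1$ have norm at most $\Gamma$, and that for each $d\in\mathcal S$ there is $\tau_d\in[0,\tau]$ with*

$$\big|d\cdot\big(p-(1-\tau_d)p_0-\tau_dp_1\big)\big|\le\sigma.\tag{6}$$

*Then $b(p)\le b(p_0)+\tau b(p_1)+7m\Gamma/T$. If instead the left side of (6) is zero for every $d\in\mathcal C$, the conclusion holds without the last term and without the norm bounds.*

*Proof.* Write $L_p(a)=f(x_t,a)-p\cdot g(x_t,a)$. Then

$$b(p)=\sum_{a'}\mu(a')\max_a\big(L_p(a)-L_p(a')\big)+\sum_i\big(s_i[p_i]_++(1-s_i)[-p_i]_+\big).$$

Each $\ell(p)=L_p(a)-L_p(a')$ is affine. Its gradient has norm at most $2\sqrt m$, and its direction is within $1/T$ of $\pm d$ for some $d\in\mathcal S$. Thus

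$$\ell(p)\le(1-\tau_d)\ell(p_0)+\tau_d\ell(p_1)+2\sqrt m\,(\sigma+2\Gamma/T).$$

The maximum over $a$ is nonnegative at every price. The first two terms are therefore at most that maximum at $p_0$ plus $\tau$ times that maximum at $p_1$.

The slack terms are handled in the same way with $d=\mathbf e_i$, with total error $m\sigma$. The errors sum to at most $7m\Gamma/T$, and they vanish in the exact case. ∎

### B.2 Proof of Lemma 4.7

For a known model, the claims follow from convexity and $b_t(\lambda_t)=0$. Otherwise, the AM–GM inequality gives

$$\mathrm{err}_t(a)\le\frac1{2\gamma\pi_t(a)}+\frac{\gamma z_t}2,\qquad\text{so}\qquad(1+\Gamma)\,\mathrm{err}_t(a)\le\frac{\Delta_t(a)+\eta_t}2.$$

We also have $(1+\Gamma)\sum_a\pi_t(a)\mathrm{err}_t(a)\le\eta_t/2$ and $\sum_a\pi_t(a)\Delta_t(a)\le\eta_t$.

Fix $a$. Let $A_p=L_p(a)-L_p(\pi_t)$, and let $\widehat A_p$ be its predicted version. Both are affine in $p$, and the bounds above give

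$$|A_p-\widehat A_p|\le\tfrac12\Delta_t(a)+\eta_t\quad(\|p\|\le\Gamma),\qquad\widehat A_{\lambda_t}\le\eta_t-\Delta_t(a).$$

By (5), $\|\lambda_t\|\le\Gamma$. Hence $A_{\lambda_t}\le2\eta_t$, and

$$A_{\bar p}\le\tfrac12\widehat A_{\lambda_t}+\tfrac12\widehat A_p+\tfrac12\Delta_t(a)+\eta_t\le\tfrac12\widehat A_p+2\eta_t,$$

$$\widehat A_{\bar p}\le\tfrac12\big(\eta_t-\Delta_t(a)\big)+\tfrac12\big(A_p+\tfrac12\Delta_t(a)+\eta_t\big)\le\tfrac12A_p+\eta_t.$$

Maximize over $a$ and add the slack gap. That gap is convex, vanishes at $\lambda_t$, and is the same in $b_t$ and $\widehat b_t$. ∎

### B.3 Proof of Lemma 4.8

On the ball of radius $\Gamma$, each $\beta_t$ takes values in $[0,B_0]$ and is $\frac32\sqrt m$-Lipschitz. Let $S=\sum\beta_t(p)$ over the phase.

Shrink the ball toward $p$ by the factor $1/(4T)$. Every point of the smaller ball has total loss at most $S+B_0/4$. If $B\ge2S$, this is below $B$, so no cut at budget $B$ removes such a point.

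A central cut multiplies the ellipsoid's volume by at most $e^{-1/(2m+2)}$ (Grötschel et al., 1988); for $m=1$ the cut is bisection. After $k_0$ cuts, the volume ratio would be below $(4T)^{-m}$, that of the smaller ball. A budget $B\ge2S$ is therefore never doubled.

The last budget is thus at most $\max\{B_0,4S\}\le4TB_0$, and there are at most $\log_2(8T)$ budgets. Each has at most $k_0$ stays, and each stay has loss at most $2B$. The total loss is at most $16k_0(S+B_0)$. ∎

### B.4 Proof of Lemma 4.9

By (5), $\|\nu_t\|\le3\Lambda+\theta\Gamma\le4\Lambda$.

Fix $c=c_t$ and write $w(q)=\lambda_c(q)-c$. Let $v$ be the derivative of $w$ in a direction $u$. Differentiating (1) gives

$$u=\frac H\Lambda v+h\sum_dy_d\,d,$$

with $y_d$ as in Definition 2.4. Taking the inner product with $v$ shows that $(H/\Lambda)\|v\|\le\|u\|$. Stability then gives $|y_d|\le2\chi\|u\|/h$. Since $y_d$ is the derivative of $\operatorname{asinh}(d\cdot w(q)/\sigma)$, this function of $q$ is $2\chi/h$-Lipschitz.

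Every $q$ on the segment $[Y_t,Y_t']$ is within $2\sqrt m(D+1)$ of $Q_t$. The function therefore changes by at most $\theta/2$ between $Q_t$ and $q$. Using $|\sinh(r+r')-\sinh r|\le(e^{|r'|}-1)\cosh r$, we obtain

$$\big|d\cdot(\lambda_c(q)-\lambda_t)\big|\le\theta\big(|d\cdot(\lambda_t-c)|+\sigma\big).$$

Average over the segment and use the definition of $\nu_t$. For each $d$ there is then $\theta_d\in[0,2\theta]$ with

$$\big|d\cdot\big(\nu_t-\lambda_t-\theta_d(c-\lambda_t)\big)\big|\le\sigma.$$

Apply Lemma B.1 with $p_0=\lambda_t$, $p_1=\lambda_t+(c-\lambda_t)/4$ and $\tau=8\theta$. Lemma 4.7, applied at $p=(\lambda_t+c)/2$, gives $b_t(p_1)\le\frac12\beta_t(c)+2\eta_t$. Since $16\theta\le1$,

$$b_t(\nu_t)\le2\eta_t+8\theta\big(\tfrac12\beta_t(c)+2\eta_t\big)+\frac{7m\Gamma}T\le4\theta\beta_t(c)+3\eta_t+\frac{7m\Gamma}T.\qquad∎$$

### B.5 Proof of Lemma 4.10

Let $\Psi_c(q)=(1-\theta)\Phi_c(q)+\theta c\cdot q$. Then $\nu_t\cdot(Y_t'-Y_t)=\Psi_{c_t}(Y_t')-\Psi_{c_t}(Y_t)$, which telescopes within each stay.

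By (5), $\Psi_c(q)$ is within $\Lambda(3W+2\theta\omega H)$ of $(1-\theta)\Lambda\|q\|^2/(2H)$ whenever $\|q\|\le2H$. Making this replacement at both ends of at most $n$ stays costs at most

$$\Lambda(6nW+\alpha\omega H)\le0.035\,\Lambda H.$$

The quadratic terms telescope over the whole phase. We have $\|Y\|\le\sqrt m\,D\le H/100$ at the start of each phase, and $\|Y'\|\ge0.99H$ at the end of each phase but the last. So each earlier phase contributes at least $0.4\,\Lambda H$, and the last contributes at least $-0.1\,\Lambda_JH$. The total is at least

$$0.4(\Lambda_J-\Lambda_0)H-0.1\,\Lambda_JH\ge\Lambda_JH/4-\Lambda_0H.\qquad∎$$

## C Guarantees under General Feasibility

### C.1 Proof of Lemma 4.11

**Stability.** Let $y$ be as in Definition 2.4, and put $u=\sum y_dd$. Consider the polyhedron of vectors $y'$ that are supported within the support of $y$ and satisfy $y_d'y_d\ge0$ and $\sum y_d'd=u$.

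A recession direction $r$ satisfies $\sum r_d(d\cdot v)=0$. Every term is nonnegative, and $d\cdot v\ne0$ on the support, so $r=0$. Hence $y$ is a convex combination of vertices. Each vertex has linearly independent support and so has norm at most $\kappa\|u\|$.

**Surrogates.** Consider the polyhedron of prices $p$ defined by one condition for each $d\in\mathcal C$:

- $d\cdot p=d\cdot\lambda^\star$, if $|d\cdot\lambda^\star|\le4\Lambda$;
- $\operatorname{sgn}(d\cdot\lambda^\star)\,d\cdot p\ge4\Lambda$, otherwise.

It contains $\lambda^\star$, and it contains no line because $\mathcal C$ spans $\mathbb R^m$. Write $\lambda^\star=p+r$, where $p$ is a convex combination of vertices and $r$ is a recession direction.

Each vertex solves $m$ independent equations whose right sides have magnitude at most $4\Lambda$. Hence $\|p\|\le4\kappa\sqrt m\,\Lambda$.

For a direction of the second kind, the recession condition gives $4\Lambda\le\operatorname{sgn}(d\cdot\lambda^\star)\,d\cdot p\le|d\cdot\lambda^\star|$. So for every $\|\nu\|\le4\Lambda$ and every $d\in\mathcal C$, the number $d\cdot p$ lies between $d\cdot\nu$ and $d\cdot\lambda^\star$. The exact case of Lemma B.1, with $\tau=1$, shows that $p$ is a surrogate. ∎

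### C.2 Proof of Corollary 4.5

Let $f^\star$ and $g^\star\le0$ be the expected reward and cost of $\pi^\star$. Take $\mu_t=\pi^\star(\cdot\mid x_t)$ and $s_t^\star=-g^\star$. By Hoeffding's maximal inequality, this plan is $D$-balanced with probability at least $1-T^{-2}$ for $D=\sqrt{2T\ln(2mT^2)}$. Run AQUA as in Theorem 4.1 with $V=D+1$.

For any $\lambda^\star\ge0$,

$$\mathbb E\,b_t^\star(\lambda^\star)=\mathbb E\max_a\big(f(x,a)-\lambda^\star\cdot g(x,a)\big)-f^\star.$$

The expected reward–cost pairs of stationary policies form a convex set, which is compact by weak-* compactness of the policy set. By the minimax theorem, the right side has infimum zero over $\lambda^\star\ge0$. Choose $\lambda^\star$ so that it is at most $1/T$.

Now take expectations in Proposition 4.6. The gap sum contributes at most $1$, and the failure events contribute at most $3/T$. ∎

## D Guarantees under Slater's Condition

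This appendix proves Lemma 4.12. A *flat* of a set of vectors is the span of a nonempty subset, and $P_F$ is the orthogonal projection onto a flat $F$. Call $\mathcal S$ *$M$-full* if

$$\|P_Fv\|\le M\max_{d\in\mathcal S\cap F}|d\cdot v|\qquad\text{for every flat }F\text{ and every }v.$$

We first enlarge the given set to a full one, and then show that full sets are stable. We use the standard fact that a uniformly random unit vector $u$ in dimension $k\ge2$ satisfies

$$\mathbb P(|u\cdot u_0|\le\zeta)\le\sqrt k\,\zeta\qquad\text{for every unit vector }u_0.\tag{7}$$

### D.1 Constructing a Full Set

Let $\mathcal S_1$ be the given set. For $k=2,\dots,m$, form $\mathcal S_k$ by adding one unit vector from each $k$-dimensional flat of $\mathcal S_{k-1}$, one at a time. Since $|\mathcal S_k|\le2|\mathcal S_{k-1}|^k$, the final set $\mathcal S=\mathcal S_m$ has size at most some $\bar N=(2N)^{O_m(1)}$.

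Set $\zeta=1/(2m\bar N^m)$. We require each vector added in stage $k$ to be at distance at least $\zeta$ from the span of any $k-1$ or fewer vectors already present.

Such a vector exists in the prescribed $k$-dimensional flat $F$. There are at most $\bar N^m$ spans to avoid. Each has dimension below $k$, so it is orthogonal to some unit vector of $F$. By (7) and a union bound, a random unit vector of $F$ works with positive probability.

**Claim.** Every flat $F$ of $\mathcal S$ of dimension $j\ge2$ contains a flat $F_0$ of dimension $j-1$ and a vector $d\in\mathcal S$ at distance at least $\zeta$ from $F_0$.

To see this, choose a basis of $F$ from $\mathcal S$. If the whole basis lies in $\mathcal S_{j-1}$, use the vector added for $F$ in stage $j$, and let any $j-1$ basis vectors span $F_0$. Otherwise, the basis vector added last was added in a stage $k\ge j$. Take it as $d$, and let the other basis vectors span $F_0$.

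The claim gives

$$\|P_Fv\|\le\|P_{F_0}v\|+\frac{|d\cdot v|+\|P_{F_0}v\|}{\zeta}.$$

By induction on the dimension, $\mathcal S$ is $M$-full with $M=(3/\zeta)^{m-1}$.

### D.2 Full Sets Are Stable

Fix $v,w,\sigma$ as in Definition 2.4. We may assume that some $y_d$ is nonzero, and scale $v$ so that $\max_d|y_d|=1$. Put

$$u=\sum_dy_d\,d,\qquad a_d=\sqrt{(d\cdot w)^2+\sigma^2},\qquad a_F=\sqrt{\|P_Fw\|^2+\sigma^2}.$$

Define thresholds $t_1=1$ and $t_{k+1}=t_k^2/(6\bar NM^2)$.

Among flats satisfying $\|P_Fv\|\ge t_{\dim F}\,a_F$, choose one, $F$, of largest dimension $k$. Such flats exist, since the line through a vector with $|y_d|=1$ qualifies. Let $v_F=P_Fv$. We bound $u\cdot v_F$ from below, term by term.

**Vectors in $F$.** Here $y_d(d\cdot v_F)=(d\cdot v)^2/a_d\ge0$ and $a_d\le a_F$. By fullness, one of these terms is at least

$$\frac{\|v_F\|^2}{M^2a_F}\ge\frac{t_k\|v_F\|}{M^2}.$$

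**Vectors outside $F$.** Let $d^\perp=d-P_Fd$ and $\hat d=d^\perp/\|d^\perp\|$. The flat spanned by $F$ and $d$ fails its threshold, so $|\hat d\cdot v|\le t_{k+1}(a_F+|\hat d\cdot w|)$. Multiply by $\|d^\perp\|\le1$ and use $|d^\perp\cdot w|\le a_d+a_F$ to get

$$|d^\perp\cdot v|\le t_{k+1}(2a_F+a_d).$$

Note that $d\cdot v=d\cdot v_F+d^\perp\cdot v$. If $a_d\le a_F$, then $|y_d|\le1$ gives

$$y_d(d\cdot v_F)=y_d(d\cdot v)-y_d(d^\perp\cdot v)\ge-3t_{k+1}a_F\ge-\frac{3t_{k+1}}{t_k}\|v_F\|.$$

If $a_d>a_F$, then

$$y_d(d\cdot v_F)=\frac{(d\cdot v_F)^2+(d^\perp\cdot v)(d\cdot v_F)}{a_d}\ge-3t_{k+1}\|v_F\|.$$

**Summing the terms.** Since $t_k\le1$,

$$u\cdot v_F\ge\Big(\frac{t_k}{M^2}-\frac{3\bar Nt_{k+1}}{t_k}\Big)\|v_F\|=\frac{t_k}{2M^2}\|v_F\|.$$

Hence $\|u\|\ge t_m/(2M^2)$. So $\mathcal S$ is $\chi$-stable with $\chi=(6\bar NM^2)^{2^{m-1}}=(2N)^{O_m(1)}$. ∎

## E Lower Bounds

Each context lists the reward and cost of both actions, so $f$ and $g$ are known.

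Both proofs use a *block along* a vector $v\in[-1,1]^m$, lasting $D$ rounds. In the first half, the two actions cost $v$ and $-v$. Suppose the learner's total cost in that half is $rv$. In the second half, both actions cost $v$ if $r\ge0$, and both cost $-v$ otherwise.

The learner's net cost in the block is then $\tau v$ with $|\tau|\ge D/2$. A clairvoyant uses the first half to cancel the second. Over any series of blocks, it has total cost zero and peak at most $D$.

### E.1 Proof of Theorem 4.3(a)

**Choosing the directions.** Take $N=N(\delta)$ separated directions. Some $N'\ge N/m$ of them share an index $i$ at which their absolute coordinate is largest. Rescale these as $v=d/d_i\in[-1,1]^m$. They remain $\delta$-separated, because projection onto the unit ball is 1-Lipschitz.

By (7) and a union bound, there is a unit vector $u$ for which the numbers $u\cdot v$ are separated by $\delta'=\delta/(mN^2)$. Order the vectors so that $u\cdot v_1>\dots>u\cdot v_{N'}$.

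**Forcing a large cumulative cost.** Let $R=N'D/8$. Divide $[-R,R]$ into $N'$ cells of width $D/4$, numbered from left to right, and let $\varphi=u\cdot v_k$ on cell $k$.

Let $G$ be the learner's cumulative cost. While $\|G\|_\infty\le R$, the adversary plays a block along $v_k$, where cell $k$ contains $G_i$. Consider the potential

$$\Xi(G)=u\cdot G-\int_0^{G_i}\varphi(y)\,dy.$$

If a block ends with $\|G\|_\infty\le R$, it increases $\Xi$ by

$$\tau\varphi(G_i)-\int_{G_i}^{G_i+\tau}\varphi(y)\,dy\ge\frac{\delta'D}4.$$

This holds for either sign of $\tau$, because $\varphi$ is decreasing and at least $D/4$ of the move lies outside the starting cell.

On this cube, $\Xi\le2\sqrt m\,R$. So $\|G\|_\infty$ exceeds $R$ within $\sqrt m\,N'/\delta'+1$ blocks, which take at most $T/2$ rounds.

**Completing the sequence.** The remaining rounds cycle through $j=1,\dots,m$ and offer costs $0$ and $-\mathbf e_j$. This gives margin $1/(4m)$.

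In all rounds, an action with cost $g$ has reward $\frac12+\frac1{2m}\sum_jg_j$. Thus $\mathrm{OPT}=T/2$ and $\mathrm{Reg}^\star(D)=0$, and the coordinates of the learner's final cost sum to $-2m\,\mathrm{Reg}(\pi)$.

Write $P=\mathrm{Peak}(\pi)$. Every coordinate of $G$ is at most $P$ at all times, and it can later increase by at most $P$. Hence every coordinate is at least $-2m\,\mathrm{Reg}(\pi)-mP$ at all times. Also $\mathrm{Reg}(\pi)\ge-P/2$. Together these give $\|G\|_\infty\le2m(\mathrm{Reg}(\pi)+P)$ at all times, so

$$\mathrm{Reg}(\pi)+P\ge\frac R{2m}=\frac{N'D}{16m}\ge\frac{ND}{16m^2}.$$

For the whole sphere, take $N'=\lfloor\sqrt{T/(4mD)}\rfloor$, $v_k=\mathbf e_1-(k/N')\mathbf e_2$, $u=\mathbf e_2$ and $\delta'=1/N'$. The blocks again take at most $T/2$ rounds, and the bound $N'D/(16m)$ applies. ∎

### E.2 Proof of Theorem 4.3(b)

Let $N=\lfloor4Q/D\rfloor+1$. Define a step function $\varphi$ equal to $k/(N+1)$ on $[(k-1)D/4,kD/4)$ for $k=1,\dots,N$. Set it to $0$ to the left of these cells and to $1$ to their right.

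Let $q$ be the largest suffix sum of the learner's costs so far, with the empty suffix allowed. At the start of each block, the adversary reads $q$ and plays a block along $v=1$ in which cost $g$ earns reward $(1+\varphi(q)g)/2$. The cancelling clairvoyant earns $T/2$, so $\mathrm{Reg}^\star(D)\le\mathrm{OPT}-T/2$.

Suppose $\mathrm{Peak}(\pi)\le Q$, so that $q\in[0,Q]$ throughout. A block with net cost $\tau$ moves $q$ to some $q'\ge q+\tau$. Since $\varphi$ is nonnegative and nondecreasing,

$$\int_q^{q'}\varphi\ \ge\ \int_q^{q+\tau}\varphi\ \ge\ \varphi(q)\,\tau+\frac D{4(N+1)}.$$

Summing over the $T/D$ blocks and using $N+1\le6Q/D$ gives $\sum\varphi(q)\tau\le Q-TD/(24Q)$. Therefore

$$\mathrm{Rew}(\pi)\le\frac T2+\frac Q2-\frac{TD}{48Q},$$

which proves the claim. ∎
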